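\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\con}{\mathsf{con}}
\newcommand{\dfn}{\mathsf{def}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\St}{\widetilde{S}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{scsp}{Soft Problem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Optimal solutions and semiring homomorphism:\\
a short proof of the Li--Ying theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A soft constraint problem can be abstracted by mapping its values into
another c-semiring. Li and Ying proved that a mapping between c-semirings
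that preserves $\zero$ and $\one$ preserves optimal solutions, for all
constraint systems, exactly when it is an order-reflecting semiring
homomorphism. We give a short and direct proof of their theorem.

The main step is one problem with two variables and two constraints, in
which three solutions are tied. If all three stay optimal under the mapping
$\alpha$, then $\alpha(ab+c)=\alpha(a)\alpha(b)+\alpha(c)$. This identity
gives preservation of sums and of products at once.

\vskip 2mm

\noindent{\it Keywords}: Soft constraints; Abstraction; Optimal solution;
c-semiring; Order-reflecting homomorphism.
\end{abstract}

\section{Introduction}

Soft constraints grade the assignments of a problem instead of merely
accepting or rejecting them. In the framework of Bistarelli, Montanari and
Rossi \cite{BMR97} the grades form a c-semiring, and different choices of
this semiring give classical, fuzzy, probabilistic and weighted constraint
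satisfaction.

One way to approach a problem $P$ over a c-semiring $S$ is to pass all its
grades through a mapping $\alpha:S\to\St$ into a more convenient c-semiring.
This produces an abstract problem $\alpha(P)$. If we are to confine our
search to the optimal solutions of $\alpha(P)$, we want to know that no
optimal solution of $P$ has been lost. Which mappings guarantee this for
every $P$?

Bistarelli, Codognet and Rossi \cite{BCR02} gave a sufficient condition for
Galois insertions. Li and Ying \cite[Theorem~4.1]{LY} answered the question
for all mappings that preserve $\zero$ and $\one$: the guarantee holds
precisely for the order-reflecting semiring homomorphisms. Their proof first
shows that the guarantee is equivalent to a family of implications about
arbitrary sums of products, by encoding such expressions as constraint
problems. From that family they derive, in turn, order reflection,
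monotonicity, preservation of sums and preservation of products.

The present paper proves the same theorem (Theorem~\ref{thm:main}) with no
intermediate characterization, no monotonicity step and no case distinction.
We write down a $3\times3$ table whose rows have equal values in the concrete
problem, and values of the form $p$, $q$, $p+q$ in the abstract one. The
first two rows can both remain optimal only if $p=q$, and the table is chosen
so that this one equation expresses both homomorphism laws. The device of
comparing two elements through their sum comes from the product step of
\cite[Lemma~4.3]{LY}. Our contribution is to build it into a single problem
that yields the whole homomorphism property.

Section~2 fixes the terminology, and Section~3 records how a homomorphism
acts on solutions. The theorem is proved in Section~4, using no outside
result. Section~5 compares the argument with earlier work, and Section~6
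concludes.

\section{Semiring constraint problems}

The definitions in this section and the next two are those of
\cite{BMR97,BCR02,LY}.

\subsection{c-semirings}

\begin{defi}[c-semiring]
A \emph{c-semiring} $\langle S,+,\times,\zero,\one\rangle$ consists of two
commutative monoids $\langle S,+,\zero\rangle$ and
$\langle S,\times,\one\rangle$ such that, writing $ab$ for $a\times b$,
\[
a(b+c)=ab+ac,\qquad a\zero=\zero,\qquad a+a=a,\qquad a+\one=\one
\]
for all $a,b,c\in S$.
\end{defi}

We write $a\le b$ when $a+b=b$, and $a<b$ when moreover $a\ne b$. The
relation $\le$ is a partial order, and idempotency of the sum gives
$a\le a+b$ and $b\le a+b$. The same symbols will denote the operations,
constants and order of every c-semiring.

\subsection{Semiring homomorphism}

\begin{defi}[homomorphism]
A mapping $\alpha:S\to\St$ between c-semirings is a \emph{semiring
homomorphism} if $\alpha(\zero)=\zero$, $\alpha(\one)=\one$, and
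\[
\alpha(a+b)=\alpha(a)+\alpha(b),\qquad \alpha(ab)=\alpha(a)\alpha(b)
\qquad(a,b\in S).
\]
\end{defi}

\subsection{Soft constraints}

\begin{defi}[constraints and problems]
A \emph{constraint system} $\langle S,D,V\rangle$ specifies a c-semiring $S$,
a finite domain $D$ and an ordered set $V$ of variables. A \emph{constraint}
$\langle\dfn,\con\rangle$ consists of a finite set $\con\subseteq V$, its
\emph{type}, and a function $\dfn:D^{\con}\to S$. A \emph{soft constraint
satisfaction problem} (SCSP) $P=\langle C,\con\rangle$ consists of a finite
set $C$ of constraints with distinct types and a finite set
$\con\subseteq V$, the type of $P$.
\end{defi}

\begin{defi}[value and optimal solution]
Let $P=\langle C,\con\rangle$ have constraints
$\langle\dfn_j,\con_j\rangle$ for $1\le j\le m$, and put
$W=\con\cup\con_1\cup\dots\cup\con_m$. The \emph{value} in $P$ of a tuple
$t\in D^{\con}$ is
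\begin{equation}\label{eq:sol}
\Sol(P)(t)=\sum_{\substack{t'\in D^{W}\\ t'|_{\con}=t}}\
\prod_{j=1}^{m}\dfn_j(t'|_{\con_j}).
\end{equation}
The tuple $t$ is an \emph{optimal solution} if no tuple in $D^{\con}$ has a
strictly greater value. These tuples form the set $\Opt(P)$.
\end{defi}

For instance, let $P$ have type $\{x\}$ and two constraints, of types
$\{x,y\}$ and $\{y\}$. Write the first as a matrix $M$, with rows indexed by
the value of $x$ and columns by the value of $y$. Write the second as a
column vector $w$. Then (\ref{eq:sol}) says that $\Sol(P)$ is the vector
$Mw$.

\section{Translation along a homomorphism}

\begin{defi}[translation]
Given any mapping $\alpha:S\to\St$ between c-semirings and an SCSP $P$ over
$S$, the \emph{translation} $\alpha(P)$ is the SCSP over $\St$ of the same
type in which each constraint $\langle\dfn_j,\con_j\rangle$ is replaced by
$\langle\alpha\circ\dfn_j,\con_j\rangle$.
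\end{defi}

The following observation is standard.

\begin{lem}\label{lem:commute}
If $\alpha:S\to\St$ is a semiring homomorphism, then
$\Sol(\alpha(P))=\alpha\circ\Sol(P)$ for every SCSP $P$ over $S$.
\end{lem}

\begin{proof}
Apply $\alpha$ to (\ref{eq:sol}), which is a finite sum of finite products.
\end{proof}

\section{Mappings that preserve optimal solutions}

We now define the two remaining notions and prove the theorem.

\begin{defi}
A mapping $\alpha:S\to\St$ \emph{preserves optimal solutions} if
$\Opt(P)\subseteq\Opt(\alpha(P))$ for every SCSP $P$ over every constraint
system $\langle S,D,V\rangle$.
\end{defi}

\begin{defi}
A mapping $\alpha:S\to\St$ is \emph{order-reflecting} if
$\alpha(a)<\alpha(b)$ implies $a<b$ for all $a,b\in S$.
\end{defi}

\begin{thm}[Li and Ying \cite{LY}]\label{thm:main}
For c-semirings $S,\St$ and a mapping $\alpha:S\to\St$ with
$\alpha(\zero)=\zero$ and $\alpha(\one)=\one$, the following are equivalent:
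\begin{itemize}
\item[\rm(i)] $\alpha$ preserves optimal solutions for all constraint
systems;
\item[\rm(ii)] $\alpha$ is an order-reflecting semiring homomorphism.
\end{itemize}
\end{thm}

\begin{proof}
Assume (ii). If a tuple $t$ is not optimal in $\alpha(P)$, then by
Lemma~\ref{lem:commute} some tuple $t'$ satisfies
$\alpha(\Sol(P)(t))<\alpha(\Sol(P)(t'))$. Order reflection gives
$\Sol(P)(t)<\Sol(P)(t')$, so $t$ is not optimal in $P$. This proves (i).

Now assume (i). A unary constraint shows that $\alpha$ is order-reflecting.

\begin{scsp}\label{sp:order}
Suppose $\alpha(a)<\alpha(b)$. On the domain $\{d_1,d_2\}$, let $P$ have type
$\{x\}$ and a single constraint on $x$, namely $d_1\mapsto a$,
$d_2\mapsto b$. Then $d_1$ is not optimal in $\alpha(P)$, so by (i) it is not
optimal in $P$. Its only competitor is $d_2$, and therefore $a<b$.
\end{scsp}

A three-way tie shows that $\alpha$ is a homomorphism.

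\begin{scsp}\label{sp:tie}
Let $a,b,c\in S$ and put $s=ab+c$. On the domain $\{d_1,d_2,d_3\}$, let $P$
have type $\{x\}$, and let its constraints on $\{x,y\}$ and on $\{y\}$ be the
matrix and the vector in the product
\[
\Sol(P)=
\begin{pmatrix} a&c&\zero\\ \zero&\zero&s\\ a&c&s\end{pmatrix}
\begin{pmatrix} b\\ \one\\ \one\end{pmatrix}
=\begin{pmatrix} s\\ s\\ s+s\end{pmatrix}.
\]
As $s+s=s$, all three tuples are optimal in $P$, and by (i) they are optimal
in $\alpha(P)$. With $p=\alpha(a)\alpha(b)+\alpha(c)$ and $q=\alpha(s)$, we
have
\[
\Sol(\alpha(P))=
\begin{pmatrix}
\alpha(a)&\alpha(c)&\zero\\
\zero&\zero&\alpha(s)\\
\alpha(a)&\alpha(c)&\alpha(s)
\end{pmatrix}
\begin{pmatrix} \alpha(b)\\ \one\\ \one\end{pmatrix}
=\begin{pmatrix} p\\ q\\ p+q\end{pmatrix}.
\]
By optimality, neither $p\le p+q$ nor $q\le p+q$ is strict. Hence
$q=p+q=p$, that is,
\begin{equation}\label{eq:key}
\alpha(ab+c)=\alpha(a)\alpha(b)+\alpha(c).
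\end{equation}
\end{scsp}

Setting $c=\zero$ in (\ref{eq:key}) shows that $\alpha$ preserves products,
and setting $b=\one$ shows that it preserves sums. Thus (ii) holds.
\end{proof}

\begin{rmk}
The third row is what handles a partially ordered $\St$. The first two rows
alone would show only that $p$ and $q$ are equal or incomparable. The third
row does not break the concrete tie, but whenever $p\ne q$ it beats at least
one of the other two in the abstract problem.
\end{rmk}

The proof also shows which part of (i) is responsible for the homomorphism
laws. Call an SCSP \emph{tied} if all its tuples have the same value.

\begin{cor}\label{cor:tie}
A mapping $\alpha:S\to\St$ between c-semirings that preserves $\zero$ and
$\one$ is a semiring homomorphism if and only if
$\Opt(P)\subseteq\Opt(\alpha(P))$ for every tied SCSP $P$ over every
constraint system $\langle S,D,V\rangle$.
\end{cor}

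\begin{proof}
By Lemma~\ref{lem:commute}, a homomorphism translates a tied problem into a
tied problem, in which every tuple is optimal. Conversely, (\ref{eq:key}) was
derived from Soft Problem~\ref{sp:tie} alone, and that problem is tied.
\end{proof}

\section{Related work}

\subsection{The proof of Li and Ying}

Numbering and comparisons here refer to the arXiv version of \cite{LY}. Its
Lemma~4.1 states that preservation of optimal solutions is equivalent to the
validity of
\begin{equation}\label{eq:LY}
\sum_{i=1}^{n}\prod_{j=1}^{m}\alpha(u_{ij})<
\sum_{i=1}^{n}\prod_{j=1}^{m}\alpha(v_{ij})
\ \Longrightarrow\
\sum_{i=1}^{n}\prod_{j=1}^{m}u_{ij}<\sum_{i=1}^{n}\prod_{j=1}^{m}v_{ij}
\end{equation}
for all $m,n\ge1$ and all $u_{ij},v_{ij}\in S$. To realize these expressions,
Li and Ying use a problem with $n+1$ variables, $n$ domain elements and $m$
constraints of arity $n$. Their Lemmas~4.2 and~4.3 then invoke (\ref{eq:LY})
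five times: for order reflection, for monotonicity, for sums (using
monotonicity), and in each of two cases for products.

Our proof that (ii) implies (i) is their argument without the passage through
(\ref{eq:LY}), and Soft Problem~\ref{sp:order} is a direct check of the case
$m=n=1$. Two further ideas are theirs: testing $\alpha$ on different
expressions with the same concrete value, and comparing $\alpha(u)\alpha(v)$
and $\alpha(uv)$ with their sum. The simplification lies in Soft
Problem~\ref{sp:tie}. It lets three tuples compete instead of two, and it
aims at the joint identity (\ref{eq:key}). This one computation replaces the
general encoding and all four arguments by contradiction in their Lemma~4.3.

Dropping the encoding also removes a point that needs care. When $m=n=2$,
which is the case used for products, the two constraints in
\cite[Soft Problem~3]{LY} share no summed variable. The first tuple then has
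value $(u_{11}+u_{21})(u_{12}+u_{22})$ instead of the intended
$u_{11}u_{12}+u_{21}u_{22}$. The lemma is nevertheless true, since one can
append zero summands until $n\ge\max\{m,3\}$ before encoding.

\subsection{Other settings}

The abstraction scheme of \cite{BCR02} works with Galois insertions, whereas
Theorem~\ref{thm:main} assumes no adjoint. For databases annotated in
commutative semirings, Green, Karvounarakis and Tannen \cite{GKT07} showed
that the homomorphisms are the mappings that commute with all positive
relational queries. Lemma~\ref{lem:commute} is the counterpart of one
direction of that result. In the other direction they start from equalities
between values, while condition (i) speaks only of which tuples are maximal.

Guan, Li and Kohlas \cite{GLK15} studied the preservation of optimal
solutions for semiring-induced valuation algebras. We did not have access to
their text, and we make no comparison with its proofs.

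\section{Conclusions}

We have given a direct proof of the theorem of Li and Ying: among the
mappings between c-semirings that preserve $\zero$ and $\one$, those that
preserve optimal solutions for all constraint systems are the
order-reflecting homomorphisms. Each of the two properties is forced by one
small problem. A choice between two tuples forces order reflection, and a tie
among three forces both homomorphism laws.

\end{document}
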